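# Compressive Data Gathering by Random Walks on Arbitrary Undirected Networks: Hitting Probabilities Determine the Number of Measurements up to a Logarithm

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** In compressive data gathering by random walks, each measurement is the sum of the values that one walk collects. We determine how many walks are needed, up to one logarithmic factor, on every undirected weighted network and for every walk length. The $N$ unknown values lie on sensors or links, and a value is added each time it is collected. The walks are independent and reversible, and they either have a stationary start and a fixed length or are excursions from a root. Let $p(F)$ be the probability that a walk collects a value in the set $F$, and let $\Gamma_k=\max_{1\le|F|\le k}|F|/p(F)$. Any decoder needs $\Omega(\Gamma_k)$ walks to reconstruct all signals with $k$ nonzero values. We prove that $O(\Gamma_k\log N)$ walks suffice for an efficient, noise-robust decoder that knows the network. In particular, $O(k\log N)$ sufficiently long walks suffice on every network. The decoder minimizes a transport cost derived from effective resistance. On a ring where it needs $O(\log N)$ walks for 2-sparse signals, $\ell_1$ minimization needs $\Omega(N^{1/10})$.

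**INDEX TERMS** Compressive sensing, data gathering, random walks, unbalanced expander graph, effective resistance, network tomography.

## I. INTRODUCTION

Compressive sensing based data gathering (CS-DG) lets a sink reconstruct the readings of a wireless sensor network (WSN) from a few sums computed inside the network [1]. Random walks are an attractive way to form these sums because they need little coordination. The same measurements arise in network tomography, where a probe accumulates the delays of the links it crosses. In both settings, the basic question is how many walks of a given length are needed on a given network.

Cheraghchi *et al.* [2] studied the Boolean version on nearly regular graphs of large degree, with bounds that grow with the square of the mixing time $T_{\rm mix}$. For additive measurements, Xu *et al.* [3] showed under degree conditions that $\ell_1$ minimization recovers $k$-sparse link vectors from $O(T_{\rm mix}k\log N)$ regularized walks of length $O(N/k)$. Wang *et al.* [4] and Spang and Wootters [5] avoided the mixing time by using other connected sets in place of random walks.

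A second line of work builds on the result of Berinde *et al.* [6] that adjacency matrices of unbalanced expanders permit $\ell_1$ reconstruction. Zheng *et al.* [7] argued that $O(k\log(N/k))$ walks of length $O(N/k)$ form such an expander on a random geometric graph. Li, Tao and Mao [8], whose paper is our starting point, extended the argument to clustered WSNs by combining walks on the cluster heads (CHs) with random sampling inside the clusters.

This kind of expansion requires different sensors to be visited mostly by different walks. In a geometric network, however, neighboring sensors are visited mostly by the same walks, and their columns in the sensing matrix can be nearly parallel. Kelner *et al.* [9] showed that such correlations defeat $\ell_1$ minimization for Gaussian designs, and they repaired it when the dependency graph has small treewidth. Random walk measurements are not Gaussian, and sensor networks can have large treewidth.

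We show that a much weaker form of expansion governs the problem. Our contributions are as follows.

1) For the reversible walks of Section III-A, it suffices that every set of $s\le k$ values is met by $Cs\log N$ walks in expectation. With high probability, an efficient decoder then reconstructs all $k$-sparse signals. The same condition without the logarithm is necessary up to a constant, and some networks require the logarithm. Nothing is assumed about degrees, mixing or treewidth.

2) We evaluate the condition. It gives $O(k\log N)$ walks on every network once the length exceeds twice the hitting time. It also shows that the parameters proposed in [7] and [8] cannot give reconstruction of all $k$-sparse signals on planar random geometric graphs of logarithmic degree, with one sensor per cluster, when $\log^3N\ll k\ll N$.

3) We prove that $\ell_1$ minimization cannot replace our decoder. On a ring it needs polynomially many walks where logarithmically many suffice.

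Sparsity always refers to the sensor or link values themselves. Sparsity in a transform domain is not treated.

### A. OUTLINE OF THE PAPER

Section II introduces the norms used by the decoder. Section III gives the model, the algorithm and the main theorem. Section IV applies the theorem and compares it with $\ell_1$ minimization. Section V concludes, and the Appendix proves the main theorem.

### B. NOTATION

The letters $c$ and $C$, without an edge subscript, denote positive absolute constants that may change from line to line. We write $a\asymp b$ if $ca\le b\le Ca$. The unit vector at $u$ is $\mathbf 1_u$. For the root $o$ we set $\mathbf 1_o=0$, and every potential $\phi$ has $\phi_o=0$.

**TABLE 1.** Main notations.

| Notation | Meaning |
|---|---|
| $I$, $N$ | Set and number of unknown values |
| $B$, $M$ | Sensing matrix and number of walks |
| $Y(x)$ | Measurement of $x$ made by one walk |
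| $p(F)$ | Probability that a walk collects a value in $F\subseteq I$ |
| $\operatorname{cap}(S)$ | Probability that a rooted walk visits the node set $S$ |
| $L$, $G$ | Grounded Laplacian and its inverse |
| $\rho$ | Square root of the effective resistance |

## II. PRELIMINARIES

### A. CS BASICS AND EXPANDER GRAPH

A vector is $k$-sparse if it has at most $k$ nonzero entries. All $k$-sparse signals $x$ can be reconstructed from $y=Bx$ only if every $k$ columns of $B$ are linearly independent. Let $\mathcal N(F)$ be the set of rows with a nonzero entry in the column set $F$. Independence requires

$$|\mathcal N(F)|\ge|F|\qquad\text{whenever }|F|\le k. \tag{1}$$

The expanders of [6] satisfy the stronger condition that $|\mathcal N(F)|$ is nearly the total number of nonzero entries in the columns $F$.

### B. ELECTRICAL NETWORKS AND TRANSPORT

A *grounded Laplacian* on a finite set $W$ is a positive definite matrix

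$$L=\sum_{\{u,v\}\subseteq W\cup\{o\}}\lambda_{uv}(\mathbf 1_u-\mathbf 1_v)(\mathbf 1_u-\mathbf 1_v)^T,\qquad\lambda_{uv}\ge0 .$$

Principal submatrices and Schur complements of grounded Laplacians are grounded Laplacians, and $L\preceq2\operatorname{diag}(L)$. See [10] for background. Define

$$G=L^{-1},\qquad\mathcal E(\phi)=\phi^TL\phi,\qquad\|f\|_G^2=f^TGf,\qquad\rho(u,v)=\|\mathbf 1_u-\mathbf 1_v\|_G .$$

The vectors $(\mathbf 1_u-\mathbf 1_v)/\rho(u,v)$ are called *atoms*. The *transport norm* $\|\cdot\|_\rho$ is the norm whose unit ball is their convex hull. Call $\phi$ *Lipschitz* if $|\phi_u-\phi_v|\le\rho(u,v)$ on $W\cup\{o\}$. Then $\|f\|_\rho$ is the maximum of $\langle f,\phi\rangle$ over Lipschitz $\phi$, and $\|f\|_G\le\|f\|_\rho$. We also use

$$\|f\|_{(k)}=\min_{f=f'+f''}\big(\|f'\|_\rho+\sqrt k\|f''\|_G\big)=\max\{\langle f,\phi\rangle:\phi\text{ Lipschitz},\ \mathcal E(\phi)\le k\}. \tag{2}$$

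The next two lemmas are forms of Foster's identity [11] and Maurey's sampling argument [12].

**Lemma 1.** *Every Lipschitz $\phi$ has $\mathcal E(\phi)\le|W|$. Every $s$-sparse $f$ has $\|f\|_\rho\le\sqrt s\|f\|_G$.*

*Proof.* We have $\mathcal E(\phi)\le\sum\lambda_{uv}\rho(u,v)^2=\operatorname{tr}(LG)=|W|$. If $f$ has support $S$, apply this to the Schur complement $(G_{SS})^{-1}$, which gives the same distances on $S\cup\{o\}$. The Cauchy–Schwarz inequality then gives $\langle f,\phi\rangle\le\sqrt s\|f\|_G$. ∎

**Lemma 2.** *For every $f$ there is a $2k$-sparse $f_0$ with $\|f_0\|_\rho\le\|f\|_{(k)}$ and $\|f-f_0\|_G\le\|f\|_{(k)}/\sqrt k$.*

*Proof.* Take an optimal splitting in (2). Write $f'$ as $\|f'\|_\rho$ times the mean of a random atom, and form $f_0$ by replacing this mean with the average of $k$ independent samples. Atoms have $G$-norm one, so $\mathbb E\|f'-f_0\|_G^2\le\|f'\|_\rho^2/k$. Some outcome therefore has the required properties. ∎

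## III. DESIGN

This section describes the measurements, introduces the decoder, and relates its performance to expansion.

### A. NETWORK MODEL

The network is a finite connected undirected graph on a node set $V$. Loops and parallel edges are allowed. Each edge $e$ has a conductance $c_e>0$. Every edge, including a loop, consists of two opposite *arcs*, which inherit all quantities attached to the edge. Let $\pi_v$ be the total conductance of the arcs leaving $v$. A walk at $v$ takes the arc $a$ with probability $c_a/\pi_v$.

A set $I$ of $N\ge2$ edges carries unknown real values $x_e$, and all other edges carry zero. We assume that every node is an end of an edge in $I$. The measurement $Y(x)$ is the sum of the values on the traversed edges, counted with multiplicity. For $M$ independent walks, $B_{je}$ is the number of times walk $j$ traverses $e$. Two applications fit this model.

1) *Clustered WSNs.* The nodes are the CHs, each sensor is a loop at its CH, and $I$ is the set of loops. In each step the CH either adds the reading of a randomly sampled member or forwards the packet. The share $q$ of conductance given to the loops is the sampling probability.

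2) *Network tomography.* The set $I$ consists of all links.

In [8] a cluster contributes only at its first visit. We count repetitions because that rule can lose too much on a general network. On a ring in which every visited sensor is sampled once, the rows are indicators of intervals. Fewer than $N/2$ such rows always leave two adjacent columns equal.

We allow two kinds of walks.

- A *fixed-length walk* starts from the stationary distribution and makes $t\ge1$ steps.
- A *rooted walk* uses an extra node $o$, joined to some nodes of $V$ by edges of value zero. It starts at $o$ and stops on its first return. We scale all conductances so that $\pi_o=1$.

If $o$ is joined only to the sink, rooted walks start and end at the sink. As another example, scale the original arc conductances to sum to $t$, and join $o$ to each $v$ with conductance equal to the stationary probability of $v$. The rooted walk then has a stationary start and a geometric number of original steps, with mean $t$. We call it the *geometric walk*. For fixed-length walks, the decoder and the norms below use this rooted network.

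### B. CS-DG WITH TRANSPORT DECODING

Let $W$ be the disjoint union of $V$ and $I$, so that $|W|\le3N$. Define a grounded Laplacian $L$ on $W$ by

$$\mathcal E(\phi)=\sum_{e=uv}c_e(\phi_u-\phi_v)^2+\sum_{e\in I}c_e\phi_e^2 ,$$

where the first sum includes the edges at $o$. We set $\phi_e=0$ for $e\notin I$. Define $J:\mathbb R^I\to\mathbb R^W$ by

$$\langle Jx,\phi\rangle=\sum_{e=uv\in I}c_ex_e(\phi_e+\phi_u+\phi_v). \tag{3}$$

Thus $J$ places the charge $c_ex_e$ on $e$ and on each of its ends. It maps $k$-sparse vectors to $3k$-sparse vectors. Errors are measured by

$$\|x\|_*=\|Jx\|_\rho,\qquad\sigma_k(x)=\min_{x'\ k\text{-sparse}}\|x-x'\|_* .$$

Testing with $\phi_e=\pm1/(2\sqrt{c_e})$ and $\phi=0$ on $V$ gives

$$\sum_{e\in I}\sqrt{c_e}\,|x_e|\le2\|x\|_* . \tag{4}$$

The decoder alternates between a transport problem and a sparse approximation step.

---

**Algorithm 1** Transport decoding

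**Input:** the network, $B$, $y$, $k$, and a noise bound $\eta$.

1. Set $g=0\in\mathbb R^W$ and $T=\emptyset$.
2. **FOR** $i=1,2,\dots$
   1) Let $x^{(i)}$ minimize $\|Jx'-g\|_\rho$ over $x'$ subject to $\|Bx'-y\|_1\le\eta$.
   2) Put $z=Jx^{(i)}$ and $\Psi(T)=\min\{\|z-f\|_G^2:\operatorname{supp}f\subseteq T\}$.
   3) Repeat the following round $\lceil40k\ln(10^6k)\rceil$ times. Add to $T$ the at most two elements of $W$ that decrease $\Psi$ most. Then, while $|T|>825k$, delete the element whose removal increases $\Psi$ least.
   4) Let $g$ be the vector attaining $\Psi(T)$.

   **END**

---

An iteration solves one linear program of size polynomial in $N$ and $M$, and polynomially many least-squares problems.

The decoder has several precedents. Transport norms appear in sparse recovery in [13]. Enlarging a dictionary so that sparse vectors have short $\ell_1$ representations is the feature adaptation of [14]. Step 3) is a forward–backward greedy method in the spirit of [15], and effective resistance was used to analyze greedy selection in [16].

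### C. CONNECTION BETWEEN EXPANSION AND RECONSTRUCTION

Let $p(F)$ be the probability that a walk traverses an edge of $F$, and put

$$\Gamma_k=\max_{F\subseteq I,\ 1\le|F|\le k}\frac{|F|}{p(F)} .$$

Since $\mathbb E|\mathcal N(F)|=Mp(F)$, the inequality $M\ge\Gamma_k$ says exactly that (1) holds in expectation.

**Theorem 1.** *Consider any network of Section III-A, either kind of walk, and $1\le k\le N$.*

*(i) The probability that $Bx$ determines every $k$-sparse $x$ is at most $M/\Gamma_k$.*

*(ii) Let $M\ge C\Gamma_k\log N$. With probability at least $1-\exp(-cM/\Gamma_k)$, the following holds for all $x\in\mathbb R^I$ and all $y,\eta$ with $\|y-Bx\|_1\le\eta$. The iterates of Algorithm 1 satisfy*

$$\|x^{(i)}-x\|_*\le2^{2-i}\|x\|_*+C\sigma_k(x)+C\sqrt{\Gamma_k}\,\frac\eta M . \tag{5}$$

Part (i) is Markov's inequality applied to $|\mathcal N(F)|$ for a maximizing $F$. It remains true whatever coefficients a walk applies to the values it collects.

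If $x$ is $k$-sparse and $\eta=0$, then (5) shows that $x$ is the only $k$-sparse solution. It can be found exactly. By (4), after $O(1+\log(\|x\|_*/\min_{x_e\ne0}\sqrt{c_e}|x_e|))$ iterations, the $k$ largest values of $\sqrt{c_e}|x^{(i)}_e|$ cover its support. One linear system then returns $x$.

The factor $\log N$ cannot be removed in general. For one cluster of $N$ equally weighted sensors and $t=\lceil N/k\rceil$, we have $\Gamma_k\asymp k$. Yet $\Omega(k\log N)$ walks are needed merely to sample every sensor.

The main step in the proof of part (ii) is the following inequality, whose constant does not depend on the network.

**Proposition 1.** *For either kind of walk and every $x\in\mathbb R^I$,*

$$\|Jx\|_{(k)}\le C\sqrt{\Gamma_k}\;\mathbb E|Y(x)| .$$

To prove it, we cut the walk at random times adapted to a dual potential $\phi$. We show that a bounded test function on the resulting pieces reproduces $\langle Jx,\phi\rangle$ exactly, and that cancellation between the pieces costs only a constant factor. The next proposition transfers the inequality to $B$.

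**Proposition 2.** *For either kind of walk and $0<\alpha\le1$, with probability at least $1-12N^2\exp(-c\alpha^2M/\Gamma_k)$,*

$$\Big|\frac1M\|Bx\|_1-\mathbb E|Y(x)|\Big|\le\frac{\alpha}{\sqrt{\Gamma_k}}\|x\|_*\qquad\text{for all }x .$$

Both propositions and Theorem 1(ii) are proved in the Appendix.

## IV. PERFORMANCE RESULTS

This section evaluates $\Gamma_k$ and compares the decoder with $\ell_1$ minimization. All results are analytical.

### A. IMPACT OF THE WALK LENGTH

Consider fixed-length walks with transition matrix $P$. Let $\gamma=1-\lambda_2(P)$ be the spectral gap, with $\gamma=1$ for a single node. Let $\beta$ be the smallest probability that a stationary step traverses a given edge of $I$. Let $t_{\rm hit}$ be the largest expected time, from stationarity, to traverse a given edge of $I$.

**Corollary 1.** *On every network, $\Gamma_k\le k+6/(\beta\gamma t)$. If $t\ge2t_{\rm hit}$, then $\Gamma_k\le2k$. Hence $O(k\log N)$ walks suffice whenever $t\ge\min\{2t_{\rm hit},1/(\beta\gamma k)\}$.*

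*Proof.* The second bound follows from Markov's inequality. For the first, let $H$ count the steps in $F$. Let $g(v)$ be the probability that a step from $v$ lies in $F$, and let $\bar g\ge\beta|F|$ be its stationary mean. With the stationary inner product, reversibility gives

$$\mathbb EH=t\bar g,\qquad\mathbb EH^2=t\bar g+2\sum_{1\le i<j\le t}\langle g,P^{j-i-1}g\rangle . \tag{6}$$

Since $\langle g,g\rangle\le\bar g$, the spectral theorem gives $\mathbb EH^2\le t^2\bar g^2+6t\bar g/\gamma$. Now use $p(F)\ge(\mathbb EH)^2/\mathbb EH^2$. ∎

For tomography on an unweighted graph, $\beta=1/N$. At the length $N/k$ used in [3], we obtain $O(\gamma^{-1}k\log N)$ walks with no degree condition. At length $N/(\gamma k)$, the number of walks no longer depends on mixing.

### B. IMPACT OF THE GEOMETRY

**Corollary 2.** *On the $d$-dimensional discrete torus with $N$ nodes, one sensor per node and $q=1/2$, fixed-length walks satisfy the estimates in Table 2.*

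**TABLE 2.** The order of $\Gamma_k$ on tori.

| $d$ | Range of $t$ | Order of $\Gamma_k$ |
|---|---|---|
| 1 | $k^2\le t\le N^2$ | $Nk/\sqrt t$ |
| 2 | $k\le t\le N$ | $(Nk/t)\log(2t/k)$ |
| 3 | $k^{2/3}\le t\le Nk^{-1/3}$ | $Nk^{2/3}/t$ |

*Proof.* Expand (6) in the Fourier basis, with frequencies $\xi\in(-\pi,\pi]^d$. The eigenvalue at $\xi$ lies in $[0,1-c|\xi|^2]$. Also $|\hat g(\xi)|\le\bar g$ and $\sum|\hat g(\xi)|^2\le\bar g$. Splitting at $|\xi|=k^{-1/d}$ gives

$$\Gamma_k\le\frac Ct\Big(Nk^{2/d}+k\sum_{|\xi|\le k^{-1/d}}\min\{t,|\xi|^{-2}\}\Big).$$

In the three cases the sum is $O(N\sqrt t)$, $O(N\log(2t/k))$ and $O(Nk^{-1/3})$.

Conversely, let $S$ be a cube with between $k/8$ and $k$ nodes. By the local central limit theorem, a walk started in $S$ makes at least $cR$ visits to $S$ within $t$ steps in expectation, where $R=\sum_{m=1}^t\min\{1,km^{-d/2}\}$. A stationary walk of $2t$ steps makes at most $3tk/N$ visits in expectation. So a walk of $t$ steps meets $S$ with probability at most $Ctk/(NR)$. Hence $\Gamma_k\ge cNR/t$, which matches the table. ∎

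In the planar range of Table 2, the walks therefore need $\Omega(Nk)$ steps in total. Up to a logarithm, this is already the cost of dense CS-DG on a tree [1].

A similar obstruction affects [7] and [8]. Take a random geometric graph on $N$ nodes in the unit square, with radius $\sqrt{C\log N/N}$ for a large constant $C$ and one sensor per cluster. Let $\log^3N\ll k\ll N$. With high probability all degrees are comparable, and some square contains a set $S$ of between $ck$ and $k$ nodes, of which $O(\sqrt{k\log N})$ have neighbors outside $S$.

A walk with a uniform or stationary start meets $S$ with probability $O((k+t\sqrt{k\log N})/N)$. For $t=O(N/k)$ and $M=O(k\log(N/k))$, the expected number of walks that meet $S$ is

$$O\Big(\frac{k^2}N\log\frac Nk+\sqrt k\log^{3/2}N\Big)=o(k).$$

Thus (1) fails with high probability, and no decoder reconstructs all $k$-sparse signals with these parameters. This does not conflict with the sparse-signal experiments in [8], which use random supports.

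### C. COMPARISON WITH $\ell_1$ MINIMIZATION

The following is an analogue, for actual walks, of the Gaussian lower bound in [9].

**Theorem 2.** *Consider a ring of $N$ nodes with one sensor per node, $q=1/2$, and geometric walks of mean length $N^2$. Then $\Gamma_k\le Ck$. However, if $M\le cN^{1/10}$, then with probability at least $0.9$ the signal $x=\mathbf 1_1-\mathbf 1_2$ on two adjacent sensors does not minimize $\|x'\|_1$ subject to $Bx'=Bx$.*

*Proof.* Hitting times on the ring are $O(N^2)$, so each sensor is sampled with probability at least $c$. This gives $\Gamma_k\le Ck$.

All links and loops have conductance $N/4$. Identity (8) of the Appendix gives $\mathbb EY(x)^2\le3N$. Hence $\|Bx\|_1\le CM\sqrt N$ with probability at least $0.99$.

Let $D=\lfloor N/(100M^2)\rfloor$, and choose a node set $T$ whose consecutive gaps lie in $[D,2D]$. The *skeleton* of a walk is its sequence of visits to $T$, with consecutive repetitions merged. Without stopping, a walk needs $8D^2M^2$ steps in expectation to reach distance $2DM$ from its start. It is therefore stopped earlier with probability at most $8D^2M^2/N^2$. So with probability at least $0.99$, every skeleton contains $M$ distinct nodes.

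Condition on such skeletons. By the Markov property, the entries $B_{jv}$ with $v\in T$ are independent. Each occurrence of $v$ in skeleton $j$ contributes an independent geometric number of loop traversals. From $v$, the probability of stopping or reaching another node of $T$ before returning is at most $C/D+CD/N^2\le C/D$. Hence, if $v$ occurs in skeleton $j$, then $B_{jv}$ takes no value with probability above $C/D$.

For each $j$, use the other $M-1$ rows to choose a vector $w^j$ orthogonal to them, supported on $M$ nodes of skeleton $j$, with $\|w^j\|_\infty=1$. Condition on all entries in the columns $T$ except one $B_{jv}$ with $|w^j_v|=1$. This shows that $|(Bw^j)_j|\ge cD/M$ except with probability $1/(100M)$.

Suppose that all these events hold and that $x$ is a minimizer. By duality there is a vector $r$ with $\|B^Tr\|_\infty\le1$ and $\langle r,Bx\rangle=2$. Then $|r_j||(Bw^j)_j|=|\langle B^Tr,w^j\rangle|\le M$, so $|r_j|\le CM^4/N$. It follows that $2\le CM^5/\sqrt N$, which is false for $M\le cN^{1/10}$. ∎

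## V. CONCLUSION

For the reversible walks considered here, hitting probabilities determine the number of measurements needed for sparse reconstruction up to a factor $O(\log N)$, on every undirected network. An efficient decoder based on effective resistance attains the upper bound, whereas $\ell_1$ minimization can be polynomially worse. Slow mixing can force the walks to be long, but $O(k\log N)$ sufficiently long walks always suffice.

## APPENDIX
## PROOF OF THEOREM 1

Write $\Gamma=\Gamma_k$. Parts A–D treat rooted walks, and Part E treats fixed-length walks. Parts F and G analyze the decoder.

### A. BASIC PROPERTIES OF ROOTED WALKS

We use the following standard consequences of reversibility [10].

- The law of a rooted walk is invariant under time reversal. In expectation it visits $v$ exactly $\pi_v$ times and traverses the arc $a$ exactly $c_a$ times. A walk started at $u\in V$ visits $v$ in expectation $G_{uv}\pi_v$ times before reaching $o$.
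- In an expected sum over the occurrences of a path segment from $u$ to $v$, the reversed past and the future are independent walks from $u$ and from $v$, stopped at $o$. The segment may be a single visit.
- For $S\subseteq V$, let $h(v)$ be the probability of visiting $S$ from $v$ before reaching $o$. Regarding functions on $V$ as zero on $I$, we have

$$\operatorname{cap}(S)=\mathcal E(h)=\min\{\mathcal E(g):g\ge1\text{ on }S\},\qquad G_{vv}=1/\operatorname{cap}(\{v\}). \tag{7}$$

Let $f$ be the restriction of $Jx$ to $V$. Summing over pairs of steps gives

$$\mathbb EY(x)^2=2\sum_ec_ex_e^2+2f^TG_{VV}f=2\|Jx\|_G^2 . \tag{8}$$

Let $I(S)$ be the set of edges of $I$ with an end in $S$. Then $|I(S)|\ge|S|/2$ and $p(I(S))\le\operatorname{cap}(S)$. Also $p(\{e\})\le2c_e$. The definition of $\Gamma$ gives

$$\min\{|I(S)|,k\}\le\Gamma\operatorname{cap}(S),\qquad\min\{|S|,k\}\le2\Gamma\operatorname{cap}(S),\qquad\max_{u,v\in W}G_{uv}\le2\Gamma . \tag{9}$$

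### B. A BOUNDED TEST FUNCTION

Fix a Lipschitz $\phi$ with $\mathcal E(\phi)\le k$. By (9), $|\phi|\le\sqrt{2\Gamma}$. For every edge $e=uv$, including those at $o$, put

$$\tau_e=\frac{\phi_e+\phi_u+\phi_v}{9\sqrt\Gamma}\in\Big[-\frac12,\frac12\Big],\qquad\omega_e=\sqrt{1-\tau_e^2}+\mathrm i\,\tau_e .$$

For $v\in V$ put

$$\zeta_v=\sum_{a\text{ from }v}\frac{c_a}{\pi_v}\,\omega_a,\qquad\theta_v=1-|\zeta_v|^2,\qquad\mu_v=\pi_v\theta_v .$$

Since $|\omega_a|=1$, the number $\theta_v$ is the variance of $\omega$ over one step from $v$.

At each visit to $v$, *cut* the walk independently with probability $\theta_v$. The cuts divide the walk into pieces $\mathsf p$. Let $Y_{\mathsf p}$ be the sum of $x$ along $\mathsf p$, so that $Y(x)=\sum_{\mathsf p}Y_{\mathsf p}$.

**Lemma 3.** $\langle Jx,\phi\rangle\le18\sqrt\Gamma\;\mathbb E\sum_{\mathsf p}|Y_{\mathsf p}|$.

*Proof.* Put $b_v=2-\theta_v$ and $b_o=1$. For a piece with nodes $v_0,\dots,v_n$ and arcs $a_1,\dots,a_n$, define

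$$\Theta_{\mathsf p}=b_{v_0}b_{v_n}\prod_{j=1}^n\omega_{a_j}\prod_{j=1}^{n-1}\overline{\zeta_{v_j}} .$$

Then $|\Theta_{\mathsf p}|\le4$. Let $A_v$ be the expected product of the factors that a piece collects from an arrival at $v$ until its end. Then $A_o=1$ and

$$A_v=\theta_vb_v+(1-\theta_v)\overline{\zeta_v}\sum_{a=(v,u)}\frac{c_a}{\pi_v}\,\omega_aA_u .$$

This system has a unique solution, because its coefficients are dominated in modulus by those of a walk absorbed at $o$. The solution is $A\equiv1$, since $\theta_v(2-\theta_v)+(1-\theta_v)^2=1$.

Now sum over traversals of arcs, using the independence of the past and the future:

$$\mathbb E\sum_{\mathsf p}\Theta_{\mathsf p}Y_{\mathsf p}=\sum_{a=(u,v)}c_ax_a\,\omega_aA_uA_v=2\sum_ec_ex_e\omega_e .$$

By (3), the imaginary part equals $2\langle Jx,\phi\rangle/(9\sqrt\Gamma)$. The bound $|\Theta_{\mathsf p}|\le4$ finishes the proof. ∎

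### C. CANCELLATION BETWEEN PIECES

**Lemma 4.** *If $m\in\mathbb R^V$ and $0\le m\le\mu$, then $m^TG_{VV}m\le32\sum_vm_v$.*

*Proof.* We first show that $\mu(S)\le2\operatorname{cap}(S)$ for all $S\subseteq V$. The map $\tau\mapsto\sqrt{1-\tau^2}+\mathrm i\tau$ has squared Lipschitz constant at most $4/3$ on $[-1/2,1/2]$. Comparing $\tau_a$ with $2\phi_v/(9\sqrt\Gamma)$ gives

$$\mu_v\le\frac1{30\Gamma}\sum_{a=(v,u)}c_a\big[(\phi_u-\phi_v)^2+\phi_a^2\big]. \tag{10}$$

Let $h$ be as in (7), and let $S'=\{h\ge1/2\}$. The Markov property gives $\operatorname{cap}(S')\le2\operatorname{cap}(S)$. Add the sums in (10) over $v\in S$, and split the total into three parts.

1) Arcs from $S$ that leave $S'$ have total conductance at most $4\mathcal E(h)=4\operatorname{cap}(S)$. Their terms $c_a(\phi_u-\phi_v)^2$ contribute at most $32\Gamma\operatorname{cap}(S)$.

2) The Laplacian $L'$ of the edges inside $S'$ satisfies $L'\preceq L$ and has rank at most $|S'|$. Since $\phi$ is Lipschitz, $\phi^TL'\phi\le\operatorname{tr}(L'G)\le|S'|$. Also $\phi^TL'\phi\le k$. By (9), the remaining terms $c_a(\phi_u-\phi_v)^2$ contribute at most $2\min\{|S'|,k\}\le8\Gamma\operatorname{cap}(S)$.

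3) We have $c_e\phi_e^2\le1$ and $\sum_ec_e\phi_e^2\le k$. The terms $c_a\phi_a^2$ contribute at most $2\min\{|I(S)|,k\}\le2\Gamma\operatorname{cap}(S)$.

Thus $\mu(S)\le\frac{42}{30}\operatorname{cap}(S)\le2\operatorname{cap}(S)$.

Next we use Maz'ya's truncation argument [17]. For $g\ge0$ on $V$ and $j\in\mathbb Z$, let $g_j=\min\{(g-2^j)_+,2^j\}$. Then $\sum_j\mathcal E(g_j)\le\mathcal E(g)$, and (7) gives $\operatorname{cap}\{g\ge2^{j+1}\}\le4^{-j}\mathcal E(g_j)$. Therefore

$$\sum_v\mu_vg(v)^2\le\sum_j4^{j+2}\mu\{g\ge2^{j+1}\}\le32\,\mathcal E(g).$$

For $g=G_{VV}m$, the Cauchy–Schwarz inequality now gives $\mathcal E(g)=\sum_vm_vg(v)\le(32\,\mathcal E(g)\sum_vm_v)^{1/2}$. Since $\mathcal E(g)=m^TG_{VV}m$, the lemma follows. ∎

**Lemma 5.** *For every $\lambda>0$,*

$$\mathbb E\,\#\{\mathsf p:|Y_{\mathsf p}|>3\lambda\}\le10^4\Pr(|Y(x)|>\lambda).$$

*Proof.* Let $\mathcal A=\{|Y(x)|>\lambda\}$. If a count $H$ satisfies $\mathbb E[H;\mathcal A]\ge\kappa\,\mathbb EH$ and $\mathbb EH^2\le K\,\mathbb EH$, then the Cauchy–Schwarz inequality gives

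$$\mathbb EH\le K\kappa^{-2}\Pr(\mathcal A). \tag{11}$$

Let $Y_v$ be the sum along a walk from $v$ to $o$, with $Y_o=0$. Let

$$U=\{v\in V:\Pr(|Y_v|>\lambda)>1/2\}.$$

First let $H$ count the cuts at nodes of $U$. Seen from a cut at $v\in U$, the measurement is the sum of two independent copies of $Y_v$. With probability at least $1/8$, both exceed $\lambda$ in modulus and have the same sign. So we may take $\kappa=1/8$. Lemma 4, applied to the restriction of $\mu$ to $U$, gives

$$\mathbb EH^2\le\mathbb EH+2\sum_{u,v\in U}\mu_uG_{uv}\mu_v\le65\,\mathbb EH .$$

Next let $H'$ count the pieces with $|Y_{\mathsf p}|>3\lambda$ and neither end in $U$. Seen from such a piece, the sums before and after it are independent. Both have modulus at most $\lambda$ with probability at least $1/4$, and then $\mathcal A$ occurs. So we may take $\kappa=1/4$.

For $v\in V$, let $m_v\le\mu_v$ be the expected number of these pieces that start at $v$. By time reversal, it is also the expected number that end at $v$. A visit to $v$ starts such a piece with probability $m_v/\pi_v$. By the Markov property, the expected number of nonconsecutive pairs of these pieces is at most

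$$\sum_{u,v\in V}m_u\,G_{uv}\pi_v\,\frac{m_v}{\pi_v}\le32\,\mathbb EH' .$$

There are at most $H'$ consecutive pairs. Hence $\mathbb EH'^2\le67\,\mathbb EH'$.

Each cut is an end of two pieces, so the count in the lemma is at most $2H+H'$. By (11), its mean is at most $(2\cdot64\cdot65+16\cdot67)\Pr(\mathcal A)\le10^4\Pr(\mathcal A)$. ∎

Integrating over $\lambda$ gives $\mathbb E\sum_{\mathsf p}|Y_{\mathsf p}|\le3\cdot10^4\,\mathbb E|Y(x)|$. Together with Lemma 3 and (2), this proves Proposition 1 for rooted walks.

### D. CONCENTRATION

Let $n_v$ and $n_e$ count the visits to $v$ and the traversals of $e$ by one walk. Define $X\in\mathbb R^W$ by

$$X_v=n_v/\pi_v,\qquad X_e=n_e/c_e-X_u-X_v\quad(e=uv\in I).$$

By (3), $Y(x)=\langle X,Jx\rangle$. We claim that whenever $\|f\|_G=1$,

$$\mathbb E\cosh(\lambda\langle X,f\rangle)\le1+C\lambda^2\qquad\text{for }|\lambda|\le c/\sqrt\Gamma . \tag{12}$$

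Let $\psi=Gf$. Then $\mathcal E(\psi)=1$, and $|\psi|\le\sqrt{2\Gamma}$ by (9). For an arc $a=(v,u)$ with $v\in V$, put $d_a=\psi_a+\psi_u-\psi_v$. Let $\bar d_v$ be its mean over one step from $v$, and let $w_v=\sum_{a\text{ from }v}c_ad_a^2$. Then $\sum_vw_v\le4$.

Let $Z_1,Z_2,\dots$ be the successive nodes visited in $V$, and let $a_n$ be the arc leaving $Z_n$. Telescoping and $L\psi=f$ give

$$\langle X,f\rangle=\psi_{Z_1}+\sum_n(d_{a_n}-\bar d_{Z_n}).$$

The summands are martingale differences bounded by $6\sqrt{2\Gamma}$, with conditional variances at most $w_{Z_n}/\pi_{Z_n}$. Let $Q=\sum_nw_{Z_n}/\pi_{Z_n}$. The inequality $\exp(z)\le1+z+z^2$ for $|z|\le1$ yields the supermartingale bound

$$\mathbb E\exp(\pm2\lambda\langle X,f\rangle-4\lambda^2Q)\le\mathbb E\exp(\pm2\lambda\psi_{Z_1}).$$

We have $\mathbb EQ\le4$. From any starting node $u$, the mean of $Q$ is $\sum_vG_{uv}w_v\le8\Gamma$. Ordering the times in $Q^j$ and applying the Markov property gives Kac's bound $\mathbb EQ^j\le4\,j!\,(8\Gamma)^{j-1}$. Hence $\mathbb E\exp(4\lambda^2Q)\le1+32\lambda^2$. Averaging over the sign and using the Cauchy–Schwarz inequality,

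$$\mathbb E\cosh(\lambda\langle X,f\rangle)\le\big(\mathbb E\cosh(2\lambda\psi_{Z_1})\big)^{1/2}(1+32\lambda^2)^{1/2}.$$

Since $\mathbb E\psi_{Z_1}^2\le\mathcal E(\psi)=1$, this proves (12).

Let $X^1,\dots,X^M$ be the vectors of the $M$ walks, and put

$$R=\sup_{\|f\|_\rho\le1}\Big|\sum_j\big(|\langle X^j,f\rangle|-\mathbb E|\langle X,f\rangle|\big)\Big| .$$

Inside a convex increasing function, symmetrization and the contraction principle each cost a factor of two [18, Lemma 6.3 and Theorem 4.12]. With independent signs $\epsilon_j$ and $0<\lambda\le c/\sqrt\Gamma$, they give

$$\mathbb E\exp(\lambda R/4)\le\mathbb E\exp\Big(\lambda\sup_{\|f\|_\rho\le1}\sum_j\epsilon_j\langle X^j,f\rangle\Big)\le12N^2\exp(CM\lambda^2).$$

The last step uses (12) and the fact that the supremum is attained at one of at most $12N^2$ atoms. Markov's inequality with $\lambda=c\alpha/\sqrt\Gamma$ bounds $\Pr(R>\alpha M/\sqrt\Gamma)$ as required. This proves Proposition 2 for rooted walks.

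### E. FIXED-LENGTH WALKS

The geometric walk makes at least $t$ original steps with probability $(t/(t+1))^t\ge1/3$. Its parameter $\Gamma_k$ is therefore at most three times that of the fixed-length walk.

Let $Z_0,Z_1,\dots$ now be a stationary walk on the original network, with transition matrix $P$. Let $\Sigma_r$ be the sum of $x$ over its first $r$ steps, and put

$$\nu=\mathbb E|\Sigma_t|,\qquad m_r(v)=\mathbb E[\Sigma_r\mid Z_0=v],\qquad K=\max_{0\le r\le t}\|m_r\|,$$

where $\|\cdot\|$ is the stationary $L^1$ norm. Conditioning $\Sigma_t$ on $Z_r$ and using reversibility gives $\|m_r+m_{t-r}\|\le\nu$. Since $m_t=m_r+P^rm_{t-r}$ and $\|m_t\|\le\nu$, we get $\|m_r-P^rm_r\|\le2\nu$.

For $r\le t/2$, the identity $m_{2r}=m_r+P^rm_r$ gives $\|m_r\|\le K/2+\nu$. For $r>t/2$, it follows that $\|m_r\|\le K/2+2\nu$. Hence $K\le4\nu$.

Conditioning $\Sigma_t$ on the first $r$ steps gives $\mathbb E|\Sigma_r+m_{t-r}(Z_r)|\le\nu$. So $\mathbb E|\Sigma_r|\le5\nu$ for $r\le t$. By stationarity, $\mathbb E|\Sigma_n|\le(n/t+5)\nu$ for all $n$. The geometric walk therefore has $\mathbb E|Y(x)|\le6\nu$, and Proposition 1 follows for fixed-length walks.

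For Proposition 2, condition the geometric walk to make at least $t$ original steps. Its first $t$ steps form a fixed-length walk, and the remainder is an unconditioned geometric walk. Let $X$ and $X'$ be the vectors of Part D for the whole walk and for the remainder. Then $\Sigma_t=\langle X-X',Jx\rangle$.

The conditioning increases $\mathbb E[\cosh(\cdot)-1]$ by a factor of at most three. Also $\cosh(a-b)\le(\cosh2a+\cosh2b)/2$. So $X-X'$ satisfies (12), and the rest of Part D applies to it.

### F. THE SPARSE APPROXIMATION STEP

**Lemma 6.** *Let $s\ge1$, and suppose that $\|z-f\|_G\le\delta$ for an $s$-sparse $f$. Run $n$ rounds of step 3) with size limit $165s$, starting from a set $T_0$ within this limit. The resulting vector $g$ satisfies*

$$\|g-f\|_G^2\le2\exp\Big(-\frac n{8s}\Big)\big(\Psi(T_0)+\delta^2\big)+46\delta^2 .$$

*Proof.* All projections refer to the inner product defined by $G$. For the current $T$, let $g$ be the projection of $z$ onto the vectors supported on $T$. Put $\Phi=\Psi(T)+\delta^2$, so that $\|g-f\|_G^2\le2\Phi$. Let

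$$S=\operatorname{supp}f,\qquad R=S\setminus T,\qquad U=S\cup T,\qquad\Lambda=(G_{UU})^{-1}.$$

*Addition.* Let $\kappa^2$ be the largest decrease of $\Psi$ obtainable by adding at most two elements. Let $\Pi$ project onto the orthogonal complement of the vectors supported on $T$. The potential $\phi=G(z-g)$ vanishes on $T$, and

$$|\phi_u-\phi_v|\le\kappa\,\|\Pi(\mathbf 1_u-\mathbf 1_v)\|_G\qquad\text{for }u,v\in R\cup\{o\}.$$

The Gram matrix of the vectors $\Pi\mathbf 1_u$, $u\in R$, is the inverse of the grounded Laplacian $\Lambda_{RR}$. Lemma 1, applied to $\Lambda_{RR}$, gives

$$\Psi-\delta\sqrt\Psi\le\langle f,\phi\rangle\le\kappa\sqrt s\,\|\Pi f\|_G\le\kappa\sqrt s\,(\sqrt\Psi+\delta).$$

If $\Psi\ge9\delta^2$, then $\kappa^2\ge\Psi/(4s)$. In every case, the addition decreases $\Phi$ by at least $(\Phi-10\delta^2)/(4s)$.

*Deletion.* Removing $v\in T$ increases $\Psi$ by $g_v^2/\Lambda'_{vv}$, where

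$$\Lambda'=(G_{TT})^{-1}=\Lambda_{TT}-\Xi,\qquad\Xi=\Lambda_{TR}\Lambda_{RR}^{-1}\Lambda_{RT}.$$

The matrix $\Xi$ has rank at most $s$, and $0\preceq\Xi\preceq\Lambda_{TT}\preceq2\operatorname{diag}(\Lambda_{TT})$. Hence $\sum_{v\in T}\Xi_{vv}/\Lambda_{vv}\le2s$. So all but at most $5s$ elements $v\in T$ lie outside $S$ and satisfy $\Lambda'_{vv}\ge\Lambda_{vv}/2$. Their deletion costs sum to at most

$$2\sum_{v\in U}\frac{(g_v-f_v)^2}{\Lambda_{vv}}\le4\|g-f\|_G^2\le8\Phi ,$$

where we used $\Lambda\preceq2\operatorname{diag}(\Lambda)$. When $|T|>165s$, the cheapest deletion therefore multiplies $\Phi$ by at most $1+1/(20s)$.

A round has at most two deletions, which together multiply $\Phi$ by at most $1+1/(8s)$. Thus a round replaces $\Phi$ by at most $(1-\frac1{8s})\Phi+\frac{23\delta^2}{8s}$. Iterating proves the lemma. ∎

### G. CONVERGENCE OF THE DECODER

Combine Propositions 1 and 2, with $\alpha$ a small absolute constant. If $M\ge C\Gamma\log N$, then with probability at least $1-\exp(-cM/\Gamma)$,

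$$\|Jh\|_{(k)}\le\frac{\|h\|_*}{1000}+\frac{C_1\sqrt\Gamma}M\|Bh\|_1\qquad\text{for all }h\in\mathbb R^I, \tag{13}$$

where $C_1$ is an absolute constant. Assume (13).

Consider an iteration that starts with $g$, and let $\Delta=\|Jx-g\|_\rho$. Since $x$ is feasible in step 1),

$$\|z-g\|_\rho\le\Delta,\qquad\|x^{(i)}-x\|_*\le2\Delta,\qquad\|B(x^{(i)}-x)\|_1\le2\eta . \tag{14}$$

Let $x'$ attain $\sigma_k(x)$. By (13) and (14),

$$\|z-Jx'\|_{(k)}\le\delta_0:=\frac\Delta{500}+\frac{2C_1\sqrt\Gamma\,\eta}M+\sigma_k(x).$$

Lemma 2 gives a $5k$-sparse $f$ with $\|f-Jx'\|_\rho\le\delta_0$ and $\|z-f\|_G\le\delta:=\delta_0/\sqrt k$.

At the start of step 3), we have $\Psi(T)+\delta^2\le\Delta^2+\delta^2\le10^6k\delta^2$. Lemma 6 with $s=5k$ shows that the new vector $g^+$ satisfies $\|g^+-f\|_G\le7\delta$. The vector $g^+-f$ is $830k$-sparse, so Lemma 1 gives $\|g^+-f\|_\rho\le202\delta_0$. Consequently,

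$$\|Jx-g^+\|_\rho\le204\delta_0\le\frac\Delta2+C\sigma_k(x)+C\sqrt\Gamma\,\frac\eta M .$$

Initially $\Delta=\|x\|_*$. Iterating this inequality and using (14) proves (5). ∎

## REFERENCES

[1] C. Luo, F. Wu, J. Sun, and C. W. Chen, "Compressive data gathering for large-scale wireless sensor networks," in *Proc. MobiCom*, 2009.

[2] M. Cheraghchi, A. Karbasi, S. Mohajer, and V. Saligrama, "Graph-constrained group testing," *IEEE Trans. Inf. Theory*, vol. 58, no. 1, 2012.

[3] W. Xu, E. Mallada, and A. Tang, "Compressive sensing over graphs," in *Proc. IEEE INFOCOM*, 2011, arXiv:1008.0919.

[4] M. Wang, W. Xu, E. Mallada, and A. Tang, "Sparse recovery with graph constraints," *IEEE Trans. Inf. Theory*, vol. 61, no. 2, 2015, arXiv:1207.2829.

[5] B. Spang and M. Wootters, "Unconstraining graph-constrained group testing," in *Proc. APPROX/RANDOM*, 2019.

[6] R. Berinde, A. C. Gilbert, P. Indyk, H. Karloff, and M. J. Strauss, "Combining geometry and combinatorics: A unified approach to sparse signal recovery," 2008, arXiv:0804.4666.

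[7] H. Zheng, F. Yang, X. Tian, X. Gan, X. Wang, and S. Xiao, "Data gathering with compressive sensing in wireless sensor networks: A random walk based approach," *IEEE Trans. Parallel Distrib. Syst.*, vol. 26, no. 1, pp. 35–44, 2015.

[8] X. Li, X. Tao, and G. Mao, "Unbalanced expander based compressive data gathering in clustered wireless sensor networks," *IEEE Access*, vol. 5, 2017, doi:10.1109/ACCESS.2017.2696745.

[9] J. Kelner, F. Koehler, R. Meka, and D. Rohatgi, "On the power of preconditioning in sparse linear regression," 2021, arXiv:2106.09207.

[10] R. Lyons and Y. Peres, *Probability on Trees and Networks*. Cambridge Univ. Press, 2016.

[11] R. M. Foster, "The average impedance of an electrical network," in *Reissner Anniversary Volume: Contributions to Applied Mechanics*, 1949.

[12] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.

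[13] P. Indyk and E. Price, "K-median clustering, model-based compressive sensing, and sparse recovery for earth mover distance," in *Proc. ACM STOC*, 2011.

[14] J. Kelner, F. Koehler, R. Meka, and D. Rohatgi, "Feature adaptation for sparse linear regression," 2023, arXiv:2305.16892.

[15] T. Zhang, "Adaptive forward-backward greedy algorithm for learning sparse representations," *IEEE Trans. Inf. Theory*, vol. 57, no. 7, 2011.

[16] J. Kelner, F. Koehler, R. Meka, and A. Moitra, "Learning some popular Gaussian graphical models without condition number bounds," in *Proc. NeurIPS*, 2020, arXiv:1905.01282.

[17] V. Maz'ya, *Sobolev Spaces*, 2nd ed. Springer, 2011.

[18] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.
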